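\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\widetilde\nabla}
\allowdisplaybreaks

\begin{document}
\title{The price of coupling: optimal complexity of stochastic proximal alternating minimization for nonconvex and nonsmooth problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

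\noindent{\bf Abstract.}
In this paper, we determine up to absolute constants how many component gradients are needed to find an $\eps$-critical point of a nonconvex and nonsmooth two-block problem whose smooth part is an average of $n$ functions. Let $L$ be the Lipschitz constant of the partial gradients in their own blocks, $M$ the joint Lipschitz constant and $\Delta$ the initial gap. Let $B$ bound the initial value if the components are nonnegative, and put $B=\infty$ otherwise. For small $\eps$, the answer is
$$n+\frac{\sqrt n\,L\Delta}{\eps^2}\min\Big\{\sqrt n,\ \frac ML,\ \log\frac{LB}{n\eps^2}\Big\}.$$
Thus strong coupling of the blocks can cancel the whole benefit of variance reduction, in which case no randomized method improves on deterministic PALM. For nonnegative components the coupling costs only a logarithm, and this logarithm cannot be removed. The bound is attained by the stochastic two-step inertial Bregman algorithm of Guo, Zhao and Dong, with a dyadic gradient estimator and step sizes independent of $M$.

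\vskip 0.3cm
\noindent AMS Mathematics Subject Classification: 90C26, 90C60, 90C15, 65K10.

\section{Introduction}

In this paper, we study the cost of solving the two-block problem
\begin{equation}\label{MP}
\min_{x\in\R^{m_1},\,y\in\R^{m_2}}\ \Phi(x,y)=f(x)+H(x,y)+g(y),\qquad H=\frac1n\sum_{i=1}^nH_i .
\end{equation}
The regularizers $f,g$ may be nonsmooth, the components $H_i$ are continuously differentiable, and all of them may be nonconvex. Two familiar models have this form \cite{BST,PS}.

(1) In sparse nonnegative matrix factorization, $x$ and $y$ are the factors, $H_i$ is the squared error on the $i$th row of the data, and $f,g$ impose sign and sparsity constraints.

(2) In blind deconvolution, $x$ is an image, $y$ is a blur kernel, and $H_i$ measures the misfit on the $i$th patch.

Problem \eqref{MP} has two natural smoothness constants. The \emph{block constant} $L$ is a Lipschitz constant of $\nabla_xH_i(\cdot,y)$ and $\nabla_yH_i(x,\cdot)$. The \emph{joint constant} $M$ is a Lipschitz constant of $\nabla H_i$. For convex components one can take $M=2L$. Without convexity there is no such bound, because adding a bilinear form $\langle x,Ay\rangle$ changes $M$ and leaves $L$ unchanged.

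The proximal alternating linearized minimization (PALM) algorithm of Bolte, Sabach and Teboulle \cite{BST} reads
\begin{equation}\label{PALM}
\begin{cases}
x_{k+1}\in\arg\min_x\{f(x)+\langle x,\nabla_xH(x_k,y_k)\rangle+\frac\theta2\|x-x_k\|^2\},\\
y_{k+1}\in\arg\min_y\{g(y)+\langle y,\nabla_yH(x_{k+1},y_k)\rangle+\frac\theta2\|y-y_k\|^2\}.
\end{cases}
\end{equation}
A main reason to alternate is that $\theta$ needs to exceed only $L$. Pock and Sabach \cite{PS} added inertia to \eqref{PALM}, and Xu and Yin \cite{XY} used sampled gradients. Driggs et al.\ \cite{DT} inserted variance-reduced estimators. With SARAH \cite{SARAH}, their SPRING algorithm needs $O(\sqrt n\max\{L,M\}/\eps^2)$ component gradients to reach accuracy $\eps$. Hertrich and Steidl \cite{HS} gave an inertial variant. Cai et al.\ \cite{CSWD} treated many blocks, again under a Lipschitz condition across blocks.

Guo, Zhao and Dong \cite{GZD} combined two-step inertia, Bregman distances and variance reduction in the STiBPALM algorithm. Their work shows the tension between the two constants. The step sizes allowed by their analysis shrink with $M$, while their factorization experiments compute step sizes from the block constants. Their SAGA estimator evaluates every stored gradient at the current value of the other block. This keeps the coupling out of the control variate, but in general it takes a full pass over the data. One is led to ask: \emph{can a method have both PALM's independence of $M$ and the factor $\sqrt n$ saved by variance reduction?}

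Known bounds leave this open. Write $\Delta$ for the initial gap. SPIDER and PAGE \cite{SPIDER,PAGE} need $O(n+\sqrt nM\Delta/\eps^2)$ gradients. For a single block, lower bounds under mean-square smoothness were given in \cite{SPIDER,ZG}. Peng, Tang and Jia \cite{PTJ} recently proved the bound $\Omega(n+\sqrt nL\Delta/\eps^2)$ for individually smooth components and all randomized algorithms. To our knowledge this is the best lower bound available for \eqref{MP}. It is up to a factor $\sqrt n$ below the known upper bounds, and it does not depend on the coupling.

We close this gap. Let $B$ bound the initial value of $\Phi$ if the components are nonnegative, and let $B=\infty$ otherwise. The value $M=\infty$ is also allowed. For $\eps^2\le c_0L\min\{\Delta,B/n\}$, with $c_0$ an absolute constant, we prove that the minimax number of component gradients is
\begin{equation}\label{main}
\mathcal N\asymp n+\frac{\sqrt n\,L\Delta}{\eps^2}\,\Lambda,\qquad
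\Lambda=\min\Big\{\sqrt n,\ \frac ML,\ \log_2\frac{LB}{n\eps^2}\Big\}.
\end{equation}
The contributions are the following.

(1) We answer the question above in the negative. If $B=\infty$ and $M\ge\sqrt nL$, every randomized algorithm needs $\Omega(nL\Delta/\eps^2)$ gradients, which is the cost of deterministic PALM. For smaller $M$, the linear dependence on $M$ in the stochastic theory is necessary.

(2) We show that nonnegativity of the components nearly replaces joint smoothness. With $M=\infty$ and $B=\Delta$, the complexity is $\sqrt nL\Delta\eps^{-2}\log(L\Delta/(n\eps^2))$ until the logarithm reaches $\sqrt n$. The logarithm appears in the lower bound too.

(3) We attain \eqref{main} with the STiBPALM iteration, for nonconvex and nonsmooth $f$ and $g$. The coupling affects only the sampling schedule. The lower bound holds already for $f=g=0$ and semialgebraic components, even if they are strongly convex in each block.

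Several ingredients come from earlier work. Lemma \ref{cross} is a dimension-free form of a classical second-difference argument \cite{Zyg}. It is also classical that pure second derivatives do not bound mixed ones in the supremum norm \cite{dLM}, and our logarithmic cutoff is modelled on the standard example $st\log(s^2+t^2)$. The estimator is of the nested, or tree, type \cite{ZXG,Arora}. Chains with hidden directions and truncated oracles follow \cite{WS,CDHS}. Gaussian conditioning is used as in \cite{Bol}, and random matrices were used for query lower bounds in \cite{SER}. Hard components that differ only in quadratic terms appear in \cite{QZ}. The new element is a chain with \emph{bilinear} links, which hides its directions by a continuous form of pointer chasing \cite{NW}. The gates used in \cite{PTJ} cannot serve here, because their curvature counts towards $L$.

The paper proceeds as follows. Section \ref{s2} collects definitions and lemmas. Section \ref{s3} presents the algorithm and the estimator. Section \ref{s4} proves the upper bound and Section \ref{s5} the lower bound. Two probabilistic estimates are proved in the appendix.

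\section{Preliminaries}\label{s2}

We write $z=(x,y)$ and $s_+=\max\{s,0\}$. Norms are Euclidean or operator norms, and $\partial$ is the limiting subdifferential. The letter $C$ denotes absolute constants that may change from line to line, and $\asymp$ means equality up to absolute factors.

\begin{definition}
A $C^1$ function $G(x,y)$ has \emph{block constant} $L$ if $\nabla_xG(\cdot,y)$ and $\nabla_yG(x,\cdot)$ are $L$-Lipschitz for all $x,y$. It has \emph{joint constant} $M$ if $\nabla G$ is $M$-Lipschitz.
\end{definition}

\begin{definition}(residual)
For problem \eqref{MP} with block constant $L$, let
$$\mathcal R(z)=\inf\big\{L\|z'-z\|+\|\nabla H(z)+\xi\|:\ z'=(x',y'),\ \xi\in\partial f(x')\times\partial g(y')\big\}.$$
The point $z$ is \emph{$\eps$-critical} if $\mathcal R(z)\le\eps$.
\end{definition}

If $f=g=0$, then $\mathcal R(z)=\|\nabla H(z)\|$. If $f,g$ are convex, nonexpansiveness of the proximal map shows that $\mathcal R$ is within a factor $2$ of the norm of the gradient mapping with step $1/L$.

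\begin{definition}(randomized algorithm)
An oracle call at $(i,z)$ returns $H_i(z)$ and $\nabla H_i(z)$. A randomized algorithm knows $f$, $g$, the dimensions and the parameters of the problem class. Each of its queries, and its output, is a measurable function of a random seed and the earlier answers.
\end{definition}

The Bregman distance of a differentiable convex $\phi$ is $D_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle$. It is at least $\frac\theta2\|x'-x\|^2$ when $\phi$ is $\theta$-strongly convex. We also use the descent lemma: if $\nabla F$ is $L$-Lipschitz, then
\begin{equation}\label{desc}
|F(x+h)-F(x)-\langle\nabla F(x),h\rangle|\le\tfrac L2\|h\|^2.
\end{equation}

\begin{lemma}{\rm(cross increments)}\label{cross}
Let $G\ge0$ have block constant $L$. For all $z,z'$ and every integer $r\ge1$,
$$\|\nabla_xG(z')-\nabla_xG(z)\|\le4rL\|z'-z\|+2^{2-r}\sqrt{LG(z)}.$$
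The same bound holds for $\nabla_yG$.
\end{lemma}

\begin{proof}
Fix $z=(x,y)$ and put $\delta(h)=\nabla_xG(x,y+h)-\nabla_xG(x,y)$. Let $t=\|h\|>0$ and let $e$ be a unit vector. By \eqref{desc} in $x$, the quotient
$$q(y')=\frac{G(x+te,y')-G(x-te,y')}{2t}$$
is within $Lt/2$ of $\langle\nabla_xG(x,y'),e\rangle$ for every $y'$. By \eqref{desc} in $y$, we have $|q(y+2h)-2q(y+h)+q(y)|\le Lt$. Hence $\|\delta(2h)-2\delta(h)\|\le3L\|h\|$. Applying this to $h,2h,\dots,2^{r-1}h$ and telescoping gives
\begin{equation}\label{tele}
\|\delta(h)\|\le\tfrac32rL\|h\|+2^{-r}\|\delta(2^rh)\|.
\end{equation}

Since $G\ge0$, a gradient step in either block and \eqref{desc} show that $\|\nabla_xG\|^2\le2LG$ and $\|\nabla_yG\|^2\le2LG$. The second bound and \eqref{desc} give $G(x,y+h)\le(\sqrt{G(z)}+\sqrt{L/2}\,\|h\|)^2$. The first then gives $\|\delta(h)\|\le2\sqrt{2LG(z)}+L\|h\|$ for all $h$. We use this for the last term of \eqref{tele}, take $h=y'-y$, and add $L\|x'-x\|$ for the change of $x$. As $\frac32r+2\le4r$, the claim follows.
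\end{proof}

We call an $m\times m$ random matrix \emph{standard} if its entries are independent $N(0,1/m)$ variables.

\begin{lemma}{\rm(Gaussian facts)}\label{gauss}
{\rm(i)} A standard matrix $G$ satisfies $\PP(\|G\|>3)\le \mathrm e^{-m/2}$ \cite[Theorem II.13]{DS}.

{\rm(ii)} If $\xi$ is a centered Gaussian vector, then $\PP(\|a+\xi\|<s)\le\PP(\|\xi\|<s)$ for all $a$ and $s$ \cite{And}.

{\rm(iii)} Let $G_1,\dots,G_n$ be independent standard matrices. Suppose that a fixed number of pairs $(G_ia,G_i^\top a')$ are observed in turn, each triple $(i,a,a')$ being a measurable function of the earlier observations. Let $X_i$ project onto the orthogonal complement of the vectors $a$ used with index $i$, and let $Y_i$ do the same for the vectors $a'$. Given the observations, the matrices $G_i-Y_iG_iX_i$ are fixed, and $(Y_iG_iX_i)_i$ is distributed as $(Y_iG_i'X_i)_i$ with new independent standard matrices $G_i'$.
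\end{lemma}

\begin{proof}[Proof of {\rm(iii)}]
The array $(G_i)_i$ is an isotropic Gaussian vector. Each observation reveals its projection onto a subspace determined by the past. Projections onto orthogonal subspaces are independent. By induction, the component orthogonal to all revealed subspaces therefore remains an isotropic centered Gaussian on that complement. This component is $(Y_iG_iX_i)_i$.
\end{proof}

\section{The two-step inertial Bregman algorithm with a dyadic estimator}\label{s3}

Let $0<L\le M\le\infty$ and $0<\Delta\le B\le\infty$, with $L$ and $\Delta$ finite. The starting point is $z_0=0$. The following assumption defines the problem class, in all dimensions.

\begin{assumption}\label{A1}
(i) The functions $f,g$ are proper, lower semicontinuous and nonnegative, and $\Phi(z_0)-\inf\Phi\le\Delta$.

(ii) Every $H_i$ has block constant $L$.

(iii) If $M<\infty$, every $H_i$ has joint constant $M$.

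(iv) If $B<\infty$, every $H_i$ is nonnegative and $\Phi(z_0)\le B$.
\end{assumption}

Let $\mathcal N$ be the least number of oracle calls with which some randomized algorithm finds an $\eps$-critical point, with probability at least $2/3$, on every problem in this class. We always assume $\eps^2\le\frac12L\min\{\Delta,B/n\}$. The number $\Lambda$ in \eqref{main} then lies in $[1,\sqrt n]$.

The iteration below is that of \cite{GZD}. Only the estimator and the parameter condition differ.

\begin{algorithm}\label{alg}
Put $z_{-2}=z_{-1}=z_0$. For $s=1,2$, take $\gamma_{sk},\mu_{sk}\in[0,\gamma_s]$ and $\alpha_{sk},\beta_{sk}\in[0,\alpha_s]$. For $k\ge0$, compute
$$\begin{cases}
u_k=x_k+\gamma_{1k}(x_k-x_{k-1})+\gamma_{2k}(x_{k-1}-x_{k-2}),\\
x_{k+1}\in\arg\min_x\{f(x)+\langle x,\tg_x^k-\alpha_{1k}(x_k-x_{k-1})-\alpha_{2k}(x_{k-1}-x_{k-2})\rangle+D_{\phi_1}(x,x_k)\},\\
v_k=y_k+\mu_{1k}(y_k-y_{k-1})+\mu_{2k}(y_{k-1}-y_{k-2}),\\
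y_{k+1}\in\arg\min_y\{g(y)+\langle y,\tg_y^k-\beta_{1k}(y_k-y_{k-1})-\beta_{2k}(y_{k-1}-y_{k-2})\rangle+D_{\phi_2}(y,y_k)\}.
\end{cases}$$
Here $\tg_x^k$ estimates $\nabla_xH$ at $z_k^x=(u_k,y_k)$, and $\tg_y^k$ estimates $\nabla_yH$ at $z_k^y=(x_{k+1},v_k)$.
\end{algorithm}

\begin{assumption}\label{A2}
The kernels $\phi_1,\phi_2$ are $\theta$-strongly convex and have $\eta$-Lipschitz gradients. Moreover $\gamma_1,\gamma_2\le1$ and, with $\bar\alpha_s=\alpha_s+L\gamma_s$,
$$\theta\ge4L+2\bar\alpha_1+2\bar\alpha_2 .$$
\end{assumption}

This condition involves neither $M$ nor $n$. The subproblems are coercive and lower semicontinuous, so they have solutions. We break ties by a fixed rule.

\begin{definition}(dyadic estimator)\label{est}
Given $S\ge1$, put
$$J=\lfloor\log_2(\sqrt n/\Lambda)\rfloor,\qquad b_j=\lceil Sn\,2^{-3(J-j)/2}\rceil\quad(0\le j<J).$$
The \emph{level} of $k\ge0$ is the largest $j\le J$ such that $2^j$ divides $k$. At level $J$, both estimates are the exact partial gradients. At level $j<J$, let $k^-=k-2^j$ and
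$$\tg_x^k=\tg_x^{k^-}+\frac1{b_j}\sum_{i\in I_k^x}\big(\nabla_xH_i(z_k^x)-\nabla_xH_i(z_{k^-}^x)\big),$$
where $I_k^x$ is a list of $b_j$ new independent uniform indices. The estimate $\tg_y^k$ is defined in the same way from $\nabla_yH_i$, the points $z_k^y,z_{k^-}^y$ and a new list $I_k^y$.
\end{definition}

Each iterate takes finitely many values, so all expectations below are finite. Put
$$d_k=\|z_{k+1}-z_k\|,\qquad e_k=(e_k^x,e_k^y)=\big(\tg_x^k-\nabla_xH(z_k^x),\ \tg_y^k-\nabla_yH(z_k^y)\big),$$
with $d_k=0$ for $k<0$. Let $\Upsilon_K=\max_{0\le k<K}\E\Phi(z_k)/B$ if $B<\infty$, and $\Upsilon_K=0$ otherwise.

\begin{proposition}\label{var}
Under Assumptions \ref{A1} and \ref{A2}, there is an absolute constant $C_1\ge1$ such that, for all $K\ge1$,
$$\sum_{k<K}\E\|e_k\|^2\le\frac{C_1}S\Big(L^2\sum_{k<K}\E d_k^2+K\eps^2\Upsilon_K\Big).$$
\end{proposition}

The proof is in Appendix \ref{appA}.

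\section{Complexity analysis of the algorithm}\label{s4}

In this section Assumptions \ref{A1} and \ref{A2} hold, and we set
\begin{equation}\label{KS}
K=1+\Big\lceil\frac{1200\,\eta^2\Delta}{L\eps^2}\Big\rceil,\qquad S=\frac{C_1K\eps^2}{L\Delta}.
\end{equation}
Since $\eta\ge\theta\ge4L$, we have $S\ge C_1$.

\begin{lemma}{\rm($l_2$ bounds)}\label{l2}
We have $\sum_{k<K}\E d_k^2\le4\Delta/L$ and $\sum_{k<K}\E\|e_k\|^2\le6L\Delta$.
\end{lemma}

\begin{proof}
Let $\delta_k=\|x_{k+1}-x_k\|$. The points $z_k$ and $z_k^x$ differ only in $x$, so
$$\|\nabla_xH(z_k)-\tg_x^k\|\le\|e_k^x\|+L\gamma_1\delta_{k-1}+L\gamma_2\delta_{k-2}.$$
Compare $x_{k+1}$ with $x_k$ in the $x$-subproblem and add \eqref{desc}. With Young's inequality, this gives
\begin{align*}
\Phi(x_{k+1},y_k)-\Phi(z_k)&\le-\tfrac{\theta-L}2\delta_k^2+\delta_k\big(\|e_k^x\|+\bar\alpha_1\delta_{k-1}+\bar\alpha_2\delta_{k-2}\big)\\
&\le-\tfrac{\theta-2L-\bar\alpha_1-\bar\alpha_2}2\delta_k^2+\tfrac{\bar\alpha_1}2\delta_{k-1}^2+\tfrac{\bar\alpha_2}2\delta_{k-2}^2+\tfrac1{2L}\|e_k^x\|^2.
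\end{align*}
The $y$-step satisfies the same estimate. Summing over $k<K'$, where $1\le K'\le K$, and using Assumption \ref{A2}, we get
$$\Phi(z_{K'})+L\sum_{k<K'}d_k^2\le\Phi(z_0)+\frac1{2L}\sum_{k<K'}\|e_k\|^2.$$
Proposition \ref{var} and \eqref{KS} give
\begin{equation}\label{e2}
\sum_{k<K'}\E\|e_k\|^2\le L^2\sum_{k<K'}\E d_k^2+L\Delta\Upsilon_{K'}.
\end{equation}
Therefore
\begin{equation}\label{dec}
\E\Phi(z_{K'})+\frac L2\sum_{k<K'}\E d_k^2\le\Phi(z_0)+\frac\Delta2\Upsilon_{K'}.
\end{equation}
Suppose $B<\infty$. Then $\Upsilon_1\le1$, and by \eqref{dec} the bound $\Upsilon_{K'}\le2$ implies $\E\Phi(z_{K'})\le B+\Delta\le2B$. By induction $\Upsilon_K\le2$, which also holds if $B=\infty$. Now \eqref{dec} with $K'=K$ gives the first claim, and \eqref{e2} gives the second.
\end{proof}

The next lemma controls both blocks of the residual at the same point, without using $M$.

\begin{lemma}{\rm(residual bound)}\label{res}
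For $k\ge1$,
$$\mathcal R(z_k)\le\|e_k^x\|+\|e_{k-1}^y\|+2\eta(d_k+d_{k-1}+d_{k-2}+d_{k-3}).$$
\end{lemma}

\begin{proof}
Fermat's rule for $x_{k+1}$ shows that
$$\xi_x=-\tg_x^k+\nabla\phi_1(x_k)-\nabla\phi_1(x_{k+1})+\alpha_{1k}(x_k-x_{k-1})+\alpha_{2k}(x_{k-1}-x_{k-2})\in\partial f(x_{k+1}).$$
The rule for $y_k$ gives an analogous $\xi_y\in\partial g(y_k)$. The point $z_k$ differs from $z_k^x$ only in $x$, and from $z_{k-1}^y=(x_k,v_{k-1})$ only in $y$. Hence
\begin{align*}
\|\nabla_xH(z_k)+\xi_x\|&\le\|e_k^x\|+\eta d_k+\bar\alpha_1d_{k-1}+\bar\alpha_2d_{k-2},\\
\|\nabla_yH(z_k)+\xi_y\|&\le\|e_{k-1}^y\|+(\eta+L)d_{k-1}+\bar\alpha_1d_{k-2}+\bar\alpha_2d_{k-3}.
\end{align*}
Take $z'=(x_{k+1},y_k)$ in the definition of $\mathcal R$ and use $L+\bar\alpha_1+\bar\alpha_2\le\eta$.
\end{proof}

\begin{theorem}{\rm(upper bound)}\label{upper}
Run $K$ iterations of Algorithm \ref{alg} with the dyadic estimator, and draw $\hat z$ uniformly from $z_1,\dots,z_{K-1}$. Then $\E\mathcal R(\hat z)^2\le\eps^2/3$, and at most $2n+32SK\sqrt n\Lambda$ oracle calls are made. In particular,
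$$\mathcal N\le C\Big(n+\frac{\sqrt nL\Delta}{\eps^2}\Lambda\Big).$$
\end{theorem}

\begin{proof}
By Lemmas \ref{l2} and \ref{res} and the Cauchy--Schwarz inequality,
$$\sum_{k=1}^{K-1}\E\mathcal R(z_k)^2\le6\Big(6L\Delta+16\eta^2\cdot\frac{4\Delta}L\Big)\le\frac{400\,\eta^2\Delta}L .$$
This proves the first claim. By Markov's inequality, $\hat z$ is $\eps$-critical with probability at least $2/3$.

At most $1+K2^{-J}$ iterations have level $J$, and each costs $2n$ calls. At most $K2^{-j}$ have level $j<J$, and each costs $4b_j$ calls. The total is at most
$$2n+2Kn2^{-J}+8K+4SKn2^{-J}\sum_{s\ge1}2^{-s/2}\le2n+32SK\sqrt n\Lambda,$$
because $n2^{-J}\le2\sqrt n\Lambda$. For any admissible parameters with $\eta/L$ bounded by an absolute constant, $S\le C$ and $K\le CL\Delta/\eps^2$.
\end{proof}

If $\Lambda=\sqrt n$, then $J=0$ and all gradients are exact. With quadratic kernels and no inertia, the iteration is then \eqref{PALM}.

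\section{Lower complexity bound}\label{s5}

The hard problem is a chain of cells, each with a hidden direction $w_j$. Consecutive cells lie in different blocks and are joined by a bilinear form, which adds nothing to the block constant. Component $i$ uses a random matrix $A_{ij}$ on link $j$, and $w_{j+1}$ is the direction of $\sum_iA_{ij}w_j$. Finding it requires a constant fraction of the $n$ matrices.

To keep the components bounded below, we fade the links out over $r$ dyadic scales, which contributes only $O(1/r)$ to the block constant. A scalar clock $t$ keeps the links near the current cell at full strength.

\subsection{Construction of the hard problems}

Fix integers $T\ge2$, $m\ge1$ and $1\le r\le\sqrt n$. The variable is
$$z=(t,\zeta_1,\dots,\zeta_T)\in\R\times(\R^m)^T.$$
The block $x$ consists of $t$ and the odd cells, and $y$ consists of the even cells. Let $\zeta_0=w_0$ be a fixed unit vector, and write $\nabla_j$ for the gradient in $\zeta_j$. Fix a piecewise polynomial $C^2$ function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

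For functions with locally Lipschitz gradients, bounds on the Hessian almost everywhere give block and joint constants by mollification. We use this without further comment.

\medskip\noindent{\bf Links.}
For $0\le j<T$, define
$$\Gamma=\sum_{l=1}^T(\|\zeta_l\|-2)_+^2,\qquad E_j=1+(t-j)^2+\Gamma,\qquad\omega(E)=\frac1r\sum_{l=1}^r\chi(2^{-l}E),\qquad\omega_j=\omega(E_j).$$
Then $\omega=1$ on $[1,2]$ and $\omega=0$ on $[2^{r+1},\infty)$. At any point, at most one term of $\omega$ has nonzero derivatives, so
\begin{equation}\label{om}
|\omega'(E)|\le\frac C{rE},\qquad|\omega''(E)|\le\frac C{rE^2}.
\end{equation}
For matrices $\mathbf A=(A_0,\dots,A_{T-1})$, put
$$W_{\mathbf A}(z)=\sum_{j=0}^{T-1}\omega_jQ_j,\qquad Q_j=\langle\zeta_{j+1},A_j\zeta_j\rangle.$$

\begin{lemma}{\rm(faded links)}\label{link}
If $\|A_j\|\le3$ for all $j$, then $W=W_{\mathbf A}$ has the following properties.

{\rm(i)} It has joint constant $C$ and block constant $C/r$, and $|W|\le C2^r$.

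{\rm(ii)} $\|\nabla_lW\|\le C(1+\max_j\|\zeta_j\|)$ for $1\le l\le T$.

{\rm(iii)} Where $\Gamma=0$, we have $|\partial_tW|\le C$ and
\begin{equation}\label{gradW}
\nabla_lW=\omega_{l-1}A_{l-1}\zeta_{l-1}+\omega_lA_l^\top\zeta_{l+1},
\end{equation}
the last term being absent for $l=T$.
\end{lemma}

\begin{proof}
Let $\Theta_j=1+(\|\zeta_j\|-2)_+^2+(\|\zeta_{j+1}\|-2)_+^2$. Then $|Q_j|\le C\Theta_j$ and $\|\nabla Q_j\|^2\le C\Theta_j$. Moreover,
\begin{equation}\label{key}
\sum_j\frac{\Theta_j}{E_j}\le\sum_{j\in\mathbb Z}\frac1{1+(t-j)^2}+\frac{2\Gamma}{1+\Gamma}\le C.
\end{equation}

(i) The function $E_j-1$ is the squared distance to a closed convex set. So $\nabla E_j$ is $2$-Lipschitz and $\|\nabla E_j\|^2\le4E_j$. By \eqref{om},
$$\|\nabla\omega_j\|\le\frac C{r\sqrt{E_j}},\qquad\|\nabla^2\omega_j\|\le\frac C{rE_j}.$$
Let $h$ be a unit vector with cell parts $h_1,\dots,h_T$, and put $h_0=0$. Then
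$$\nabla^2W[h,h]=2\sum_j\omega_j\langle h_{j+1},A_jh_j\rangle+2\sum_j\langle\nabla\omega_j,h\rangle\langle\nabla Q_j,h\rangle+\sum_jQ_j\nabla^2\omega_j[h,h].$$
In absolute value, the second term is at most $\frac Cr\sum_j\sqrt{\Theta_j/E_j}\,(\|h_j\|+\|h_{j+1}\|)$ and the third is at most $\frac Cr\sum_j\Theta_j/E_j$. Both are at most $C/r$, by \eqref{key} and the Cauchy--Schwarz inequality. The first term is at most $6$ in absolute value, and it vanishes if $h$ lies in one block. This gives both constants.

If some $\omega_j$ is nonzero, then $\Gamma<2^{r+1}$, and at most $C2^{r/2}$ of the weights are nonzero. Hence $|W|\le C(2^{r/2}+\Gamma)\le C2^r$.

(ii) In general, $\nabla_lW$ is the right side of \eqref{gradW} plus $\big(\sum_jQ_j\omega'(E_j)\big)\nabla_l\Gamma$. The scalar factor is bounded by \eqref{om} and \eqref{key}, and $\|\nabla_l\Gamma\|=2(\|\zeta_l\|-2)_+$.

(iii) If $\Gamma=0$, then $\nabla_l\Gamma=0$, which gives \eqref{gradW}. Also $|Q_j|\le12$, so
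\[|\partial_tW|\le\frac Cr\sum_{j:\,(t-j)^2\le2^{r+1}}\frac{|t-j|}{1+(t-j)^2}\le C.\qedhere\]
\end{proof}

\noindent{\bf Cells.}
For a unit vector $w\in\R^m$, define
$$s_w(\zeta)=\langle w,\zeta\rangle-\tfrac1{40}\|\zeta\|,\qquad\lambda_w(\zeta)=\min\{1,100\,s_w(\zeta)_+\},$$
$$V_w(\zeta)=\tfrac12\|\zeta\|^2-\int_0^{s_w(\zeta)}\min\{1,100\sigma_+\}\,d\sigma,\qquad\psi_w(\zeta)=1-\chi(3\lambda_w(\zeta)).$$

\begin{lemma}{\rm(cell potential)}\label{cell}
{\rm(i)} The gradients of $V_w$ and $\psi_w$ are $C$-Lipschitz, $\|\nabla\psi_w\|\le C$, and $V_w(\zeta)\ge\frac14\|\zeta\|^2-1$. Where $s_w\le0$, the values and gradients of $V_w$ and $\psi_w$ equal those of $\frac12\|\cdot\|^2$ and $0$, respectively.

{\rm(ii)} Let $a=\nabla V_w(\zeta)$ and $\lambda=\lambda_w(\zeta)$. Then $\|\zeta-\lambda w\|\le\frac1{40}+\|a\|$.

{\rm(iii)} If moreover $\lambda<1$, then $\lambda\le2\|a\|$ and $\langle w,a\rangle\le\frac1{20}\|a\|$.
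\end{lemma}

\begin{proof}
The integral is $O(\|\zeta\|^2)$, so $\nabla V_w(0)=0$. For $\zeta\ne0$,
\begin{equation}\label{gradV}
a=\zeta-\lambda w+\frac\lambda{40}\frac\zeta{\|\zeta\|}.
\end{equation}
The function $\lambda_w$ is $C$-Lipschitz and $\lambda\le100\|\zeta\|$. Hence \eqref{gradV} is continuous at $0$ and has a bounded derivative almost everywhere. Next, $\psi_w=1-\chi(300s_w)$ vanishes for $\|\zeta\|\le1/300$, and outside this ball $s_w$ has bounded first and second derivatives. Also $V_w\ge\frac12\|\zeta\|^2-\|\zeta\|$. The rest of (i) and (ii) follows from \eqref{gradV}.

We prove (iii). If $\lambda=0$, then $a=\zeta$ and $s_w(\zeta)\le0$, so both claims hold. Let $0<\lambda<1$ and put $q=a+\lambda w$. By \eqref{gradV}, $q$ is a positive multiple of $\zeta$ and $\|\zeta\|=\|q\|-\lambda/40$.

If $\|a\|<\lambda/2$, then $\langle w,q\rangle\ge\lambda/2\ge\|q\|/3$. If $\langle w,a\rangle>\|a\|/20$, then $\langle w,q\rangle\ge\lambda+\|a\|/20\ge\|q\|/20$. So if either claim fails, we have $\|q\|\ge\lambda/2$ and $\langle w,q\rangle\ge\|q\|/20$. This gives the contradiction
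\[\lambda=100\|\zeta\|\Big(\frac{\langle w,q\rangle}{\|q\|}-\frac1{40}\Big)\ge100\cdot\frac{19\lambda}{40}\cdot\frac1{40}>\lambda.\qedhere\]
\end{proof}

\noindent{\bf Clock and components.}
Given $m\times m$ matrices $A_{ij}$ for $1\le i\le n$ and $0\le j<T$, put
$$\bar A_j=\frac1{\sqrt n}\sum_{i=1}^nA_{ij},\qquad w_{j+1}=\frac{\bar A_jw_j}{\|\bar A_jw_j\|}.$$
We call the matrices \emph{regular} if $\|A_{ij}\|\le3$, $\|\bar A_j\|\le3$ and $\|\bar A_jw_j\|\ge0.9$ for all $i,j$. Let $\psi_j=\psi_{w_j}(\zeta_j)$ for $1\le j\le T$. Set $\psi_j=1$ for $j\le0$ and $\psi_j=0$ for $j>T$, and define
$$U(z)=\int_0^t\Big(\frac12-\sum_{j\in\mathbb Z}\psi_j\,(1-|\sigma-j|)_+\Big)d\sigma.$$
For a small $\tau>0$, the components and their average are
$$F_i=\sum_{j=1}^TV_{w_j}(\zeta_j)+\tau U-\tau^2\sqrt n\,W_{(A_{ij})_j},\qquad F=\sum_{j=1}^TV_{w_j}(\zeta_j)+\tau U-\tau^2W_{(\bar A_j)_j}.$$
All these functions are semialgebraic.

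\begin{lemma}{\rm(properties of the chain)}\label{chain}
There are absolute constants $\tau\in(0,0.01]$ and $C_2\ge1$ such that the following holds for regular matrices.

{\rm(i)} Each $F_i$ is coercive and has joint constant $C_2\sqrt n$ and block constant $C_2\sqrt n/r$. The average $F$ has joint constant $C_2$. Moreover $F_i(0)=0$, $F\ge-2T$ and $F_i\ge-2T-C_2\sqrt n\,2^r$.

{\rm(ii)} If $\|\nabla F(z)\|\le\tau^3$, then $s_{w_T}(\zeta_T)>0$.
\end{lemma}

\begin{proof}
Write $W$ for the link term of $F$.

(i) We have $U=U_0(t)-\sum_{j=1}^T\psi_j\pi_j(t)$, where $U_0'$ is $1$-Lipschitz and
$$\pi_j(t)=\int_0^t(1-|\sigma-j|)_+\,d\sigma\in[0,1].$$
For almost every $t$, at most two of the $\pi_j$ have nonzero derivatives. By Lemma \ref{cell}(i), $U$ therefore has joint constant $C$, and $\|\nabla_jU\|\le C$. The claimed constants follow from Lemma \ref{link}(i) and $r\le\sqrt n$.

The integrand of $U$ equals $-\frac12$ for $\sigma\le0$, equals $\frac12$ for $\sigma\ge T+1$, and is always at least $-\frac12$. Hence $U\ge|t|/2-(T+1)$. Combine this with $V_w\ge\frac14\|\cdot\|^2-1$. For $F$, use $|W|\le3\sum_{j=0}^T\|\zeta_j\|^2$. For $F_i$, use the uniform bound in Lemma \ref{link}(i). This gives the lower bounds and coercivity. Every term of $F_i$ vanishes at $0$.

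(ii) Let $\|\nabla F(z)\|\le\tau^3$. Put $\lambda_j=\lambda_{w_j}(\zeta_j)$ for $0\le j\le T$, so that $\lambda_0=1$. For $j\ge1$, put
\begin{equation}\label{aj}
a_j=\nabla V_{w_j}(\zeta_j)=\nabla_jF-\tau\nabla_jU+\tau^2\nabla_jW.
\end{equation}
Let $\nu=\max_j\|\zeta_j\|$. By Lemma \ref{link}(ii), $\|a_j\|\le C\tau(1+\nu)\le(1+\nu)/120$ if $\tau$ is small. Lemma \ref{cell}(ii) then gives $\nu\le\frac{41}{40}+\frac{1+\nu}{120}$, so $\nu\le2$. It follows that
\begin{equation}\label{near}
\Gamma=0,\qquad\|a_j\|\le\tfrac1{40},\qquad\|\zeta_j-\lambda_jw_j\|\le\tfrac1{20}.
\end{equation}
By Lemma \ref{cell}(iii), either $\lambda_j=1$ and $\psi_j=1$, or $\lambda_j\le\frac1{20}$ and $\psi_j=0$. In both cases $\nabla\psi_{w_j}(\zeta_j)=0$, so $\nabla_jU=0$.

By Lemma \ref{link}(iii), $|\partial_tU|\le\tau^2+C\tau<\frac12$ for small $\tau$. With $p=\lfloor t\rfloor$, we have
$$\partial_tU=\tfrac12-(p+1-t)\psi_p-(t-p)\psi_{p+1}.$$
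Hence $\psi_p\ne\psi_{p+1}$, and $0\le p\le T$. If $p=T$, then $\psi_T=1$ and the claim holds.

Suppose $p<T$. Then $E_p\le2$, so $\omega_p=1$. Let $l\in\{p,p+1\}$ be the index with $\psi_l=0$. It satisfies $1\le l\le T$ and $\lambda_l<1$. Since $\langle w_{j+1},\bar A_jw_j\rangle\ge0.9$, the bounds \eqref{near} give
$$\langle w_l,\bar A_{l-1}\zeta_{l-1}\rangle\ge0.9\lambda_{l-1}-0.15,\qquad\langle w_l,\bar A_l^\top\zeta_{l+1}\rangle\ge0.9\lambda_{l+1}-0.15,$$
the second only when $l<T$. In \eqref{gradW}, link $p$ has weight $1$ and its other cell has $\lambda=1$. It thus contributes at least $0.75$ to $\langle w_l,\nabla_lW\rangle$. The remaining link contributes at least $-0.15$. As $\|\zeta_j\|\le1.05$ for all $j$, \eqref{aj} yields
$$\langle w_l,a_l\rangle\ge\tau^2(0.6-\tau),\qquad\|a_l\|\le\tau^2(6.3+\tau).$$
This contradicts Lemma \ref{cell}(iii).
\end{proof}

\subsection{The optimal complexity}

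By Lemma \ref{chain}(ii), a successful algorithm must find a vector correlated with $w_T$. The next statement, proved in Appendix \ref{appB}, shows that this takes order $nT$ calls.

\begin{proposition}\label{info}
Let the $A_{ij}$ be independent standard matrices, and let $m$ be large enough in terms of $n$ and $T$. Consider any randomized algorithm that makes $N<10^{-4}nT$ oracle calls to $F_1,\dots,F_n$. With probability at least $0.9$, the matrices are regular and the output satisfies $s_{w_T}(\zeta_T)\le0$.
\end{proposition}

\begin{theorem}{\rm(optimal complexity)}\label{opt}
There is an absolute constant $c_0>0$ with the following property. For all $n\ge1$, $L\le M\le\infty$, $\Delta\le B\le\infty$ and $0<\eps^2\le c_0L\min\{\Delta,B/n\}$,
$$\mathcal N\asymp n+\frac{\sqrt n\,L\Delta}{\eps^2}\min\Big\{\sqrt n,\ \frac ML,\ \log_2\frac{LB}{n\eps^2}\Big\}.$$
The lower bound holds already for $f=g=0$ and nonnegative, coercive, semialgebraic components whose average has joint constant $L$.
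\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, take $c_0=\tau^{12}/(16C_2^4)$.

We first show that $\mathcal N>n/2$. Let $x\in\R^n$, $y\in\R$ and
$$H_i=\tfrac L2\|x-\rho\sigma_i\mathbf e_i\|^2+\tfrac L2y^2,\qquad\rho=3\sqrt n\,\eps/L,$$
where the $\mathbf e_i$ are the coordinate vectors and the $\sigma_i$ are independent uniform signs. Then $H(0)=9n\eps^2/(2L)\le B$ and $H(0)-\inf H=9\eps^2/(2L)\le\Delta$. After at most $n/2$ calls, at least $n/2$ signs are unseen, and they are still independent and uniform. By symmetry, with probability at least $1/2$ the output $\hat x$ satisfies $\sigma_i\hat x_i\le0$ for at least $n/4$ indices. In that case $\|\nabla_xH\|=L\|\hat x-\rho\sigma/n\|\ge3\eps/2$. So the success probability is at most $1/2$ for some choice of signs.

For the main term, set
$$r=\lceil\Lambda/2\rceil,\qquad\ell=\frac{Lr}{C_2\sqrt n},\qquad\rho=\frac\eps{\tau^3\ell},\qquad T=\Big\lfloor\frac\Delta{4\ell\rho^2}\Big\rfloor=\Big\lfloor\frac{\tau^6rL\Delta}{4C_2\sqrt n\,\eps^2}\Big\rfloor.$$
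Note that $\Lambda/2\le r\le\Lambda$. If $T<2$, then $\sqrt nL\Delta\Lambda/\eps^2\le Cn$, and the first part suffices. Let $T\ge2$ and define
$$H_i(z)=\ell\rho^2\big(F_i(z/\rho)+2T+C_2\sqrt n\,2^r\big).$$
Suppose the matrices are regular. By Lemma \ref{chain}(i), each $H_i$ is nonnegative and has block constant $L$ and joint constant $Lr\le M$. The average has joint constant $C_2\ell\le L$, and $H(0)-\inf H\le2T\ell\rho^2\le\Delta/2$. If $B<\infty$, put $X=LB/(n\eps^2)\ge1/c_0$. Then $2^r\le2\sqrt X$, and
$$H(0)\le\frac\Delta2+\frac{C_2^2\,n\eps^2\,2^r}{\tau^6Lr}\le\frac B2+\frac{2C_2^2B}{\tau^6\sqrt X}\le B.$$
Thus Assumption \ref{A1} holds. Also, $\|\nabla H(z)\|\le\eps$ if and only if $\|\nabla F(z/\rho)\|\le\tau^3$.

Suppose an algorithm with fewer than $10^{-4}nT$ calls succeeded with probability at least $2/3$ on every problem of the class. For random matrices, regularity and success would then occur together with probability at least $0.9\cdot\frac23$. By Lemma \ref{chain}(ii) and Proposition \ref{info}, this probability is at most $0.1$. Hence $\mathcal N\ge10^{-4}nT$, and $nT\asymp\sqrt nL\Delta\Lambda/\eps^2$.
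\end{proof}

Factorization losses are convex in each block. This property does not lower the complexity.

\begin{corollary}
After decreasing $c_0$, the lower bound in \eqref{main} also holds for $f=g=0$ and semialgebraic components that are $L/5$-strongly convex in each block.
\end{corollary}

\begin{proof}
Take the hard components $H_i$ for the parameters $L'=L/5$, $M'=M/5$ and $\eps'=\sqrt2\,\eps$. For small $c_0$, this changes $\Lambda$ by at most a factor $2$. Put
$$\widehat H_i=H_i(x,y)+L'\|x-x'\|^2+L'\|y-y'\|^2,$$
with the new blocks $(x,y')$ and $(y,x')$. Then $\widehat H_i$ is nonnegative and $L'$-strongly convex in each block. It has block constant $3L'\le L$ and joint constant $M'+4L'\le M$. The initial value and the infimum of the average are unchanged, and one call to $H_i$ simulates one call to $\widehat H_i$. Finally, $\nabla_xH=\nabla_x\widehat H+\nabla_{x'}\widehat H$, and likewise for $y$. Hence $\|\nabla H\|\le\sqrt2\,\|\nabla\widehat H\|$.
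\end{proof}

\section{Conclusion}

We have found the oracle complexity of two-block nonconvex finite sums as a function of the block constant, the joint constant and the initial value. Variance reduction loses a factor $M/L$ until it is no better than deterministic PALM. For nonnegative components the loss is capped by $\log(LB/(n\eps^2))$, and this cap is attained. With the dyadic estimator, STiBPALM is optimal throughout this range and keeps step sizes of order $1/L$. Our upper bound assumes a block constant that is uniform in the other block, which polynomial models have only on bounded sets. We have not treated such local constants, or the sharp complexity under a prescribed Kurdyka--{\L}ojasiewicz inequality.

\appendix
\section*{Appendix}

\section{Dyadic Variance Bound}\label{appA}

\begin{proof}[Proof of Proposition \ref{var}]
If $J=0$, all errors vanish. Otherwise $\Lambda<\sqrt n$. We claim that for every integer $s\ge1$ and all $z,z'$,
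\begin{equation}\label{inc}
\frac1n\sum_{i=1}^n\|\nabla_xH_i(z')-\nabla_xH_i(z)\|^2\le C\Big(s^2\Lambda^2L^2\|z'-z\|^2+4^{-s}n\eps^2\frac{H(z)}B\Big),
\end{equation}
and likewise for $\nabla_y$. The last term is read as $0$ if $B=\infty$. If $\Lambda=M/L$, the claim follows from Assumption \ref{A1}(iii). Otherwise $2^{-\Lambda}L=n\eps^2/B$, and we apply Lemma \ref{cross} to each $H_i$ with $r=\lceil\Lambda\rceil+s\le3s\Lambda$.

Let $k<K$ have level $j<J$. Put $s=J-j$ and $\xi_k=e_k-e_{k^-}$. Each block of $\xi_k$ has mean zero given all the indices drawn before its own list. Since $\gamma_1,\gamma_2\le1$, each of the four points $z'\in\{z_k^x,z_k^y,z_{k^-}^x,z_{k^-}^y\}$ satisfies
$$\|z'-z_{k^-}\|^2\le\Big(2\sum_{l=k^--2}^kd_l\Big)^2\le2^{j+4}\sum_{l=k^--2}^kd_l^2.$$
Bound the variance of a sample mean by the second moment divided by $b_j$. Then apply \eqref{inc} with $z=z_{k^-}$, and use $H\le\Phi$. This gives
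$$\E\|\xi_k\|^2\le\frac C{b_j}\Big(s^2\Lambda^2L^22^j\sum_{l=k^--2}^k\E d_l^2+4^{-s}n\eps^2\Upsilon_K\Big).$$
By Definition \ref{est}, $\Lambda^24^j\le4^{-s}n\le2^{-s/2}b_j/S$. Therefore
\begin{equation}\label{node}
2^j\,\E\|\xi_k\|^2\le\frac CS\,2^{-s/2}\Big(s^2L^2\sum_{l=k^--2}^k\E d_l^2+2^j\eps^2\Upsilon_K\Big).
\end{equation}

The map $k\mapsto k^-$ deletes the lowest nonzero binary digit. Iterating it from any $k'$ leads to an index of level $J$, where the error is zero. So $e_{k'}$ is the sum of the $\xi_k$ along this path, and these terms are orthogonal in $L^2$. An index $k$ of level $j$ lies on the path only if $k\le k'<k+2^j$. Hence $\sum_{k'<K}\E\|e_{k'}\|^2$ is at most the sum of the left sides of \eqref{node}.

For each $j<J$, at most $K2^{-j}$ indices $k<K$ have level $j$, and each $l$ lies in at most two of their intervals $[k^--2,k]$. Since $\sum_{s\ge1}s^22^{-s/2}<\infty$, summing \eqref{node} proves the proposition.
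\end{proof}

\section{Information Bound}\label{appB}

\begin{proof}[Proof of Proposition \ref{info}]
We condition on the seed, so that the algorithm is deterministic. Put $\kappa=10^4$, $\delta=1/(2\kappa T)$ and $p(k)=\lfloor\kappa k/n\rfloor$. Then $p(N)<T$.

Consider a \emph{truncated run}. In it, call number $k\in\{0,\dots,N-1\}$ is answered after replacing $V_{w_j}$ by $\frac12\|\cdot\|^2$ and $\psi_{w_j}$ by $0$ for all $j>p(k)$. The links are left unchanged. Let $(i_k,z^k)$ be the queries of this run, let $z^N$ be its output, and let $\zeta_j^k$ be the cells of $z^k$. Let $\Pi_j^k$ project onto the span of $\zeta_j^0,\dots,\zeta_j^k$, and put
$$c_j^k=\|\Pi_j^kw_j\|^2\in[0,1].$$
For each component queried before time $k$, take the last time at which this happened. These times form a set $\mathcal K_k\subset\{0,\dots,k-1\}$ with at most $n$ elements.

\medskip\noindent\emph{Step 1: one link.}
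We show that, with probability tending to $1$ as $m\to\infty$, uniformly over algorithms,
\begin{equation}\label{rec}
c_{j+1}^k\le\frac1n\sum_{k'\in\mathcal K_k}c_j^{k'}+2\delta\qquad\text{whenever }k\le N\text{ and }p(k)\le j<T.
\end{equation}

Fix such $k$ and $j$. Condition on all matrices outside link $j$. This fixes $w_0,\dots,w_j$. Since $p(k)\le j$, the answer at any time $k'<k$ depends on $A_{1j},\dots,A_{nj}$ only through the query and the vectors $A_{i_{k'}j}\zeta_j^{k'}$ and $A_{i_{k'}j}^\top\zeta_{j+1}^{k'}$. Condition on these vectors too, for all $k'<k$. This fixes $z^0,\dots,z^k$ and $i_0,\dots,i_{k-1}$.

Lemma \ref{gauss}(iii) now applies. Here $I-X_i$ projects onto the span of $\{\zeta_j^{k'}:k'<k,\ i_{k'}=i\}$, and $I-Y_i$ projects onto the corresponding span in cell $j+1$. Let $P=I-\Pi_{j+1}^k$. Then $PY_i=P$ for all $i$, and $P$ has rank at least $m-N-1$. Consequently $P\bar A_jw_j$ is conditionally Gaussian with covariance $\sigma^2P/m$, where
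\begin{equation}\label{sig}
1\ge\sigma^2=\frac1n\sum_{i=1}^n\|X_iw_j\|^2\ge1-\frac1n\sum_{k'\in\mathcal K_k}c_j^{k'}.
\end{equation}
The last inequality holds because $X_i=I$ for a component not yet queried, while $I-X_i$ projects into the range of $\Pi_j^{k'}$ if component $i$ was last queried at time $k'$.

Let $Z_d$ denote a chi-square variable with $d$ degrees of freedom. By Lemma \ref{gauss}(ii) and the law of large numbers,
$$\PP\big(\|P\bar A_jw_j\|^2<(1-\delta)\sigma^2\big)\le\PP\big(Z_{m-N-1}<(1-\delta)m\big)\to0.$$
Unconditionally, $\bar A_j$ is standard and independent of $w_j$. So $m\|\bar A_jw_j\|^2$ is distributed as $Z_m$, and $\|\bar A_jw_j\|^2\in[1-\delta,1+\delta]$ with probability tending to $1$. Outside these two exceptional events,
$$1-c_{j+1}^k=\frac{\|P\bar A_jw_j\|^2}{\|\bar A_jw_j\|^2}\ge\frac{1-\delta}{1+\delta}\,\sigma^2\ge\sigma^2-2\delta.$$
With \eqref{sig} and a union bound over $k$ and $j$, this proves \eqref{rec}. By Lemma \ref{gauss}(i), the matrices are also regular with probability tending to $1$. We fix $m$ so large that both properties hold with probability at least $0.9$, and we work on this event.

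\medskip\noindent\emph{Step 2: propagation along the chain.}
We prove by induction on $j$ that
\begin{equation}\label{ind}
c_j^k\le\mathrm e^{\kappa k/n-j}+2j\delta\qquad\text{for all }k\le N.
\end{equation}
If $j\le p(k)$, the right side is at least $1$. This covers $j=0$. Assume \eqref{ind} for some $j<T$, and let $k$ satisfy $j+1>p(k)$. By \eqref{rec} and $|\mathcal K_k|\le n$,
$$c_{j+1}^k\le\frac1n\sum_{k'<k}\mathrm e^{\kappa k'/n-j}+2(j+1)\delta\le\frac{\mathrm e}\kappa\,\mathrm e^{\kappa k/n-(j+1)}+2(j+1)\delta.$$
This completes the induction. Since $j+1>p(k)$ implies $j+1>\kappa k/n$, the same line also shows that
$$c_j^k\le\frac{\mathrm e+1}\kappa<\frac1{1600}\qquad\text{whenever }j>p(k).$$

\medskip\noindent\emph{Step 3: the true run.}
For $j>p(k)$ we now have
$$\langle w_j,\zeta_j^k\rangle=\langle\Pi_j^kw_j,\zeta_j^k\rangle\le\tfrac1{40}\|\zeta_j^k\|,$$
that is, $s_{w_j}(\zeta_j^k)\le0$. By Lemma \ref{cell}(i), every truncated answer equals the true answer at the same query. By induction on $k$, the two runs coincide. Since $T>p(N)$, the output satisfies $s_{w_T}(\zeta_T^N)\le0$.
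\end{proof}

\end{document}
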